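# The number of transactions in impulsive control of portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

The existence theory of Palczewski and Stettner for portfolios with a fixed fee $K$ and general variable costs rests on the fact that an investor with wealth $w$ makes $O(w/K)$ transactions. We determine how far this estimate can be improved for optimal strategies. Consumption is not rewarded. The running reward is Lipschitz and monotone in the holdings and increases at a positive rate with the bank account. The discount rate exceeds the growth rate of prices.

For general costs and homogeneous rewards, the expected discounted number of transactions along a ray of initial portfolios has a majorant $R(w)=o(w)$ with $\int^\infty R(w)w^{-2}dw<\infty$. Every non-decreasing function passing this integral test is exceeded in some model.

Suppose that the cost depends only on the trade, does not increase when the trade is reduced, and contains a proportional part. Then the expected number of transactions up to a fixed time is $O(\sqrt{w/K})$ in every market whose relative prices have bounded growth rates. The exponent is sharp, and none of the three conditions on the cost can be omitted. Under the first two conditions the number of simultaneous transactions is at most logarithmic in wealth, which is sharp for three or more assets.

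**Keywords:** impulsive control, portfolio optimization, transaction costs, non-subadditive costs, trading frequency

## 1. Introduction

Let $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfy the usual conditions. Prices $S(t)\in(0,\infty)^d$ and factors $X(t)\in\mathbb R^m$ are adapted, càdlàg and start from a fixed point $(s,x)$. We work in the model of Palczewski and Stettner [8]. A strategy $\Pi\in\mathcal A(\eta)$ consists of stopping times $0=\tau_0\le\tau_1\le\dots\le\infty$ and $\mathcal F_{\tau_k}$-measurable holdings $N_k\in[0,\infty)^d$ with $N_0=\eta$. On $\{\tau_k<\infty\}$ the **trade** $\Delta_k=N_k-N_{k-1}$ has to satisfy

$$\Delta_k\cdot S(\tau_k)+K+\tilde c\big(N_{k-1},N_k,S(\tau_k)\big)\le0. \tag{1}$$

Any slack in (1) is consumed. As in [8], $K>0$, the function $\tilde c$ is continuous and non-negative, and there is $\beta>0$ such that for all $\gamma\in[0,\infty)^d$ and $\rho\ge1$

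i) $\tilde c(\eta_0,\eta_1+\gamma,s)\le\tilde c(\eta_0,\eta_1,s)+\beta\,\gamma\cdot s$,

ii) $\tilde c(\rho\eta_0,\rho\eta_1,s)\le\rho\,\tilde c(\eta_0,\eta_1,s)$,

iii) $\tilde c(\eta_0+\gamma,\eta_1+\gamma,s)\le\tilde c(\eta_0,\eta_1,s)$.

With $N(t)=N_k$ on $[\tau_k,\tau_{k+1})$, put

$$J(\Pi)=\mathbb E\int_0^\infty e^{-\alpha t}F\big(N(t),S(t),X(t)\big)dt,\qquad v(\eta)=\sup_{\Pi\in\mathcal A(\eta)}J(\Pi).$$

A strategy is $\varepsilon$-optimal, $\varepsilon\ge0$, if $J(\Pi)\ge v(\eta)-\varepsilon$. The next two assumptions are in force throughout.

**Assumption RW.** $F$ is continuous, $F(0,\cdot,\cdot)=0$, and for some $a,B>0$ and all arguments
$$a\gamma^1s^1\le F(\eta+\gamma,s,x)-F(\eta,s,x)\le B\,\gamma\cdot s,\qquad\gamma\in[0,\infty)^d.$$

**Assumption MK.** $S^1$ is non-decreasing, and for some $b\in[0,\alpha)$ all the processes $e^{-bt}S^i(t)$ are supermartingales.

The piecewise linear diversification reward of [8, Section 6c] satisfies RW when the first asset has positive weight and positive target proportion. Assumption MK follows from assumptions NUM and MLT of [8] when the constant in MLT is smaller than $\alpha$.

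We study the expected discounted number of transactions
$$D_\theta(\Pi)=\mathbb E\sum_{k\ge1}e^{-\theta\tau_k}.$$
The expected number of transactions in $[0,T]$ is at most $e^{\theta T}D_\theta(\Pi)$.

The existence proofs in [8] depend on estimates of this kind (Proposition 2.1 and Lemmas 4.1 and 4.3 there). They allow a number of transactions proportional to $w/K$, where $w=\eta\cdot s$. It is also noted in [8] that the cost need not be subadditive, so that several transactions at one moment may be optimal. We ask how many transactions an optimal strategy can need, in total and at one moment.

With a reward for consumption the linear estimate cannot be improved. Take one asset of constant price, $\tilde c=0$, no running reward, and the reward $C\wedge1$ for consuming $C$. Then at least $\lfloor w/(K+1)\rfloor$ withdrawals are optimal. This is why we keep only the integral term of the functional of [8].

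The answer depends on three properties of the cost. Call $\Delta'$ a **reduction** of $\Delta$ if each coordinate of $\Delta'$ lies between $0$ and the corresponding coordinate of $\Delta$.

**Assumption TR.** The cost depends only on the trade: $\tilde c(\eta_0,\eta_1,s)=\varphi(\eta_1-\eta_0,s)$.

**Assumption MON.** $\tilde c(\eta,\eta+\Delta',s)\le\tilde c(\eta,\eta+\Delta,s)$ whenever $\Delta'$ is a reduction of $\Delta$.

**Assumption PR.** $\tilde c(\eta_0,\eta_1,s)\ge\lambda\,(\eta_0-\eta_1)^+\cdot s$ for some $\lambda>0$.

All three hold for proportional costs with positive selling rates. They also hold for the minimum of several such tariffs, which in general is not subadditive. Our results are as follows.

| Quantity | Further assumptions | Upper bound | Sharpness |
|---|---|---|---|
| $D_\alpha$ along a ray | $F$ homogeneous | $R(w)=o(w)$ with $\int^\infty R(w)w^{-2}dw<\infty$ (Theorem 3.1) | 6a, 6b |
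| $D_\theta$ | TR, MON, PR; relative prices grow at rate at most $\theta\ge\alpha$ | $O(\sqrt{w/K})$ (Theorem 4.1) | 6d |
| transactions at one moment, at wealth $w$ | TR, MON | $d\log_2\big(1+4d(1+\beta)w/K\big)$ (Theorem 5.1) | 6e, for $d\ge3$ |

If any one of TR, MON and PR is dropped, almost linear growth reappears (Subsections 6a–6c). Subsection 6c also shows that the continuity of the value function asserted in [8, Theorem 4.2] needs an additional condition on the cost. The upper bounds do not use the Markov property, and all examples are deterministic Feller markets.

Impulsive portfolio problems were studied in [5] and [7]. Existence of optimal strategies in a factor model with constant and proportional costs is proved in [3]. Concave costs for one risky asset are treated in [9], where splitting a trade brings no gain.

The square-root rule goes back to the cash management models of Baumol [2] and Tobin [11]. For constant investment opportunities and a purely fixed fee, [1] obtains a no-trade region of width $(K/w)^{1/4}$, which corresponds to the same trading frequency. These results concern particular dynamics, and Subsection 6b shows that for a purely fixed fee the rule does not extend to general markets. We know of no earlier sublinear bound in the generality considered here.

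The scaling argument of Section 2 is taken from [8]. In Section 4 we thin a strategy by means of a reserve whose law remains uniform. The one-dimensional invariance behind this is familiar from $(s,S)$ policies [4], and a uniformly distributed point of a cube is used for thinning and vector balancing in [10]. Here the update must never scale a trade down, and we achieve this by rotating chords. The counting argument in Section 5 adapts that of Eisenbrand and Shmonin [6].

## 2. Preliminary results

We write $\mathbf e_i$ for the unit vectors and put
$$\kappa=\frac K{1+\beta},\qquad L=\frac B{\alpha-b},\qquad\Gamma=\frac{\alpha(1+\beta)}a.$$
Terms with $\tau_k=\infty$ are left out of all sums. We shall modify strategies by omitting or replacing trades on the basis of current information. After renumbering, the result is again a strategy.

**LEMMA 2.1.** Let $Z$ be positive, adapted and càdlàg, with $Z(0)=1$ and every $ZS^i$ a supermartingale. Let $H_k\in[0,\infty)^d$ and $\xi_k\ge0$ be $\mathcal F_{\tau_k}$-measurable, with $H_0$ deterministic and
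$$H_k\cdot S(\tau_k)+\xi_k\le H_{k-1}\cdot S(\tau_k).$$
Then $\mathbb E\sum_{k\ge1} Z(\tau_k)\xi_k\le H_0\cdot s$. If $\tau_k\to\infty$, then also $\mathbb E\,Z(t)H(t)\cdot S(t)\le H_0\cdot s$, where $H(t)=H_k$ on $[\tau_k,\tau_{k+1})$.

*Proof.* Fix $t$. Let $\hat H_k=H_j$, where $j$ is the largest index not exceeding $k$ with $\tau_j\le t$. This vector is $\mathcal F_{\tau_k\wedge t}$-measurable. Put
$$U_k=Z(\tau_k\wedge t)\,\hat H_k\cdot S(\tau_k\wedge t)+\sum_{j=1}^k1_{\tau_j\le t}Z(\tau_j)\xi_j.$$
The hypothesis and optional sampling give $\mathbb EU_k\le\mathbb EU_{k-1}\le\dots\le H_0\cdot s$. Let $k\to\infty$ and use Fatou's lemma. For the first assertion let also $t\to\infty$. ■

Taking $Z(t)=e^{-bt}$, $H_k=N_k$ and $\xi_k=K$, we see that $\tau_k\to\infty$ for every strategy, and

$$D_\alpha(\Pi)\le\frac{\eta\cdot s}K,\qquad 0\le v(\eta)\le L\,\eta\cdot s. \tag{2}$$

The first inequality is the linear estimate which we want to improve.

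Since $S^1$ is non-decreasing, money deposited in the first asset does not lose value. Hence, by RW, adding to any holding process deposits of values $g_k\ge0$ at the times $\tau_k$ raises the reward by at least

$$\frac a\alpha\,\mathbb E\sum_{k\ge1}e^{-\alpha\tau_k}g_k. \tag{3}$$

The following is a form of [8, Proposition 2.1].

**PROPOSITION 2.2.** Let $F$ be positively homogeneous of degree one in $\eta$. For $\Pi\in\mathcal A(\eta)$ and $\rho\ge1$,
$$v(\rho\eta)\ge\rho J(\Pi)+(\rho-1)\frac K\Gamma D_\alpha(\Pi).$$

*Proof.* Use the holdings $\rho N_k+\gamma_k\mathbf e_1$, where $\gamma_0=0$ and $\gamma_k-\gamma_{k-1}=(\rho-1)\kappa/S^1(\tau_k)$. By i), iii) and ii), in this order, the left side of (1) for these holdings is at most
$$\rho\Big(\Delta_k\cdot S(\tau_k)+\tilde c\big(N_{k-1},N_k,S(\tau_k)\big)\Big)+K+(1+\beta)(\rho-1)\kappa\le0.$$
Now apply (3), noting that $a\kappa/\alpha=K/\Gamma$. ■

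Under TR, call $\Delta\in\mathbb R^d$ **feasible** at prices $p$ if $\Delta\cdot p+K+\varphi(\Delta,p)\le0$. A feasible trade is non-zero. It can be executed from every portfolio $\eta$ with $\eta+\Delta\ge0$.

**LEMMA 2.3.** Assume TR and let $\Delta$ be feasible at $p$.

a) If $\rho\ge1$, $\gamma\ge0$ and $\gamma\cdot p\le(\rho-1)\kappa$, then $\rho\Delta+\gamma$ is feasible.

b) Under MON, every reduction $\Delta'$ of $\Delta$ with $\Delta'\cdot p=\Delta\cdot p$ is feasible.

*Proof.* By i) and ii),
$$(\rho\Delta+\gamma)\cdot p+K+\varphi(\rho\Delta+\gamma,p)\le-\rho K+K+(1+\beta)\gamma\cdot p\le0.$$
Part b) follows from $\varphi(\Delta',p)\le\varphi(\Delta,p)$. ■

## 3. General transaction costs

**THEOREM 3.1.** Let $F$ be positively homogeneous of degree one in $\eta$, and fix $\eta$ with $\eta\cdot s=1$. There is a Borel function $R\ge0$ with
$$\lim_{w\to\infty}\frac{R(w)}w=0,\qquad\int_0^\infty\frac{R(w)}{w^2}\,dw\le\frac{2\Gamma L\log2}K,$$
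such that every $\varepsilon$-optimal $\Pi\in\mathcal A(w\eta)$ satisfies $D_\alpha(\Pi)\le R(w)+2\Gamma\varepsilon/K$.

*Proof.* By Proposition 2.2 and (2), the function $u(w)=v(w\eta)/w$ is non-decreasing with values in $[0,L]$. Define
$$R(w)=\frac{2\Gamma w}K\big(u(2w)-u(w)\big).$$
Proposition 2.2 with $\rho=2$ gives the bound on $D_\alpha(\Pi)$. Since $u$ has a finite limit, $R(w)=o(w)$. Finally, for $0<\delta<M$,
$$\int_\delta^M\frac{u(2w)-u(w)}w\,dw=\int_M^{2M}\frac{u(w)}w\,dw-\int_\delta^{2\delta}\frac{u(w)}w\,dw\le L\log2.\qquad■$$

**COROLLARY 3.2.** Let $\psi$ be positive and non-decreasing. The following are equivalent.

a) In some model covered by Theorem 3.1 there is, for every large $w$, an optimal $\Pi\in\mathcal A(w\eta)$ with $D_\alpha(\Pi)\ge\psi(w)$.

b) $\int_1^\infty\psi(w)w^{-2}dw<\infty$.

*Proof.* Combine Theorem 3.1 with Proposition 6.1 below. ■

Thus optimal strategies may need $w/(\log w)^2$ transactions for all large $w$, but they cannot need $w/\log w$.

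## 4. The square-root bound

We need one more condition on the market.

**Assumption REL.** For some $\theta\ge\alpha$ all the processes $e^{-\theta t}S^j(t)/S^i(t)$ are supermartingales.

In the diffusion model of [8, Section 6b] this is automatic, because each ratio is a stochastic exponential with bounded coefficients. Homogeneity of $F$ is not required in this section or the next.

**THEOREM 4.1.** Assume TR, MON, PR and REL. Every $\varepsilon$-optimal $\Pi\in\mathcal A(\eta)$ satisfies
$$D_\theta(\Pi)\le d\sqrt{\frac{2\Gamma L}\lambda\cdot\frac{\eta\cdot s}K}+\frac{\Gamma\varepsilon}K.$$

Without subadditivity we cannot merge small trades. We shall instead omit some trades and enlarge the others, while a reserve of shares absorbs the difference. The first lemma bounds the value of such a reserve.

**LEMMA 4.2.** Under TR and MON, $v(\eta)-v(\eta')\le L\,(\eta-\eta')^+\cdot s$ for all portfolios $\eta,\eta'$.

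*Proof.* Given $\Pi\in\mathcal A(\eta)$, we construct $\Pi'\in\mathcal A(\eta')$ with holdings $N'_k$. Put $H_k=(N_k-N'_k)^+$. At $\tau_k$ write $p=S(\tau_k)$ and $\Delta=\Delta_k$. Let
$$z=(\Delta^--N'_{k-1})^+$$
be the part of the sales which $\Pi'$ cannot copy. Since $\Delta^-\le N_{k-1}$, we have $z\le H_{k-1}$.

If $\Delta^+\cdot p>z\cdot p$, choose $t\in(0,1]$ with $(1-t)\Delta^+\cdot p=z\cdot p$ and execute
$$\Delta'=t\Delta^+-(\Delta^--z).$$
This trade is feasible by Lemma 2.3 b) and leaves non-negative holdings. Otherwise omit the transaction and put $t=0$.

In both cases $(1-t)\Delta^+\cdot p\le z\cdot p$ and
$$N_k-N_k'\le H_{k-1}-z+(1-t)\Delta^+.$$
The right side is non-negative, so it also bounds $H_k$. Hence $H_k\cdot p\le H_{k-1}\cdot p$, and Lemma 2.1 gives $\mathbb E\,H(t)\cdot S(t)\le e^{bt}H_0\cdot s$. As $N(t)\le N'(t)+H(t)$, assumption RW yields $J(\Pi)\le J(\Pi')+L\,H_0\cdot s$. ■

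The second lemma decides which trades to omit.

**LEMMA 4.3.** Let $\nu$ be the uniform distribution on $Q=\prod_i[0,h_i]$, where $h_i>0$. There is a Borel function $\rho:Q\times(\mathbb R^d\setminus\{0\})\to\{0\}\cup[1,\infty)$ such that, for every $\Delta\ne0$, the map
$$T_\Delta\zeta=\zeta+\big(\rho(\zeta,\Delta)-1\big)\Delta$$
sends $Q$ into $Q$ and preserves $\nu$. Moreover,

$$\int\big(\rho(\zeta,\Delta)-1\big)^+\nu(d\zeta)\ge1-\sum_{i=1}^d\frac{|\Delta^i|}{h_i}. \tag{4}$$

*Proof.* Write the chord of $Q$ through $\zeta$ in the direction $\Delta$ as $\{\zeta_0+t\Delta:0\le t\le\ell\}$, and let $t$ be the coordinate of $\zeta$. Both $t$ and $\ell$ are Borel functions of $(\zeta,\Delta)$. Set
$$\rho=0\quad\text{if }t\ge1,\qquad\rho=\ell\vee1\quad\text{if }t<1.$$
On a chord with $\ell<1$ the map $T_\Delta$ is the identity. On a chord with $\ell\ge1$ it is the rotation $t\mapsto t-1$ modulo $\ell$. It preserves length on every chord, so it preserves $\nu$ by Fubini's theorem.

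In particular $\int(T_\Delta\zeta-\zeta)\,d\nu=0$, that is, $\int(\rho-1)\,d\nu=0$. Since $\rho$ takes no values in $(0,1)$,
$$\int(\rho-1)^+d\nu=\nu\{\rho=0\}=\nu\{\zeta:\zeta-\Delta\in Q\}=\prod_i\Big(1-\frac{|\Delta^i|}{h_i}\Big)^+.$$
This implies (4). ■

*Proof of Theorem 4.1.* We may assume that $w=\eta\cdot s>0$. Fix $h>0$ and apply Lemma 4.3 with $h_i=h/s^i$. For $\zeta\in Q$ define
$$\zeta_0=\zeta,\qquad\rho_k=\rho(\zeta_{k-1},\Delta_k),\qquad\zeta_k=T_{\Delta_k}\zeta_{k-1}.$$
Let $\Pi^\zeta$ start from $\eta+\zeta$. At $\tau_k$ it does nothing if $\rho_k=0$, and otherwise it executes
$$\rho_k\Delta_k+\frac{(\rho_k-1)\kappa}{S^1(\tau_k)}\,\mathbf e_1.$$
This trade is feasible by Lemma 2.3 a). After step $k$ the holdings equal $N_k+\zeta_k$ plus the accumulated deposits in the first asset. They dominate $N_k$, so $\Pi^\zeta\in\mathcal A(\eta+\zeta)$. By (3), the inequality $\theta\ge\alpha$ and Lemma 4.2,
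$$J(\Pi)+\frac K\Gamma\,\mathbb E\sum_ke^{-\theta\tau_k}(\rho_k-1)^+\le v(\eta+\zeta)\le J(\Pi)+\varepsilon+L\,\zeta\cdot s.$$

We integrate this inequality with respect to $\nu(d\zeta)$. For fixed $\omega$ the trades $\Delta_k$ do not depend on $\zeta$, so every $\zeta_{k-1}$ has law $\nu$. Tonelli's theorem and (4) give

$$D_\theta(\Pi)\le\frac1h\sum_{i=1}^d\mathbb E\sum_ke^{-\theta\tau_k}|\Delta_k^i|s^i+\frac\Gamma K\Big(\varepsilon+\frac{Ldh}2\Big). \tag{5}$$

By (1), the purchases in a transaction are worth no more than the sales. Hence $|\Delta_k^i|S^i(\tau_k)\le\Delta_k^-\cdot S(\tau_k)$. By PR and REL we may therefore apply Lemma 2.1 with
$$H_k=N_k,\qquad\xi_k=\lambda|\Delta_k^i|S^i(\tau_k),\qquad Z(t)=e^{-\theta t}s^i/S^i(t).$$
It shows that each of the $d$ expectations in (5) is at most $w/\lambda$. Thus
$$D_\theta(\Pi)\le\frac{dw}{\lambda h}+\frac{\Gamma Ldh}{2K}+\frac{\Gamma\varepsilon}K,$$
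and it remains to take $h=\sqrt{2Kw/(\lambda\Gamma L)}$. ■

## 5. Simultaneous transactions

**THEOREM 5.1.** Assume TR and MON, and let $\Pi$ be optimal. Almost surely, whenever $\tau_{k+1}=\dots=\tau_{k+n}<\infty$,

$$n\le d\log_2\Big(1+\frac{4d(1+\beta)W}K\Big),\qquad\text{where }W=N_k\cdot S(\tau_{k+1}). \tag{6}$$

We shall delete one group of trades and double another group with almost the same sum. This could create short positions between the trades. The next lemma removes that difficulty.

**LEMMA 5.2.** Assume TR and MON. Let $\Delta_1,\dots,\Delta_n$ be feasible at $p$, and let $\eta\ge0$ and $\eta+\sum_j\Delta_j\ge0$. Then there are $n$ feasible trades with the same sum which can be executed successively from $\eta$. For each asset, their total purchases and their total sales are each worth at most $\eta\cdot p$.

*Proof.* Consider all lists of reductions $\Delta_j'$ of $\Delta_j$ such that $\Delta_j'\cdot p=\Delta_j\cdot p$ for each $j$ and $\sum_j\Delta_j'=\sum_j\Delta_j$. They form a non-empty compact set, and their members are feasible by Lemma 2.3 b). Choose a list minimizing $\sum_{i,j}|\Delta_j'^i|p^i$.

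Draw an arrow $j\to l$ if some asset is bought in $\Delta_j'$ and sold in $\Delta_l'$. Suppose that there is a directed cycle, which we may take to be simple. For each of its arrows, decrease the corresponding purchase and sale by the same small value $\delta$. Every trade on the cycle then buys $\delta$ less and sells $\delta$ less, and the sum of the trades does not change. This contradicts minimality.

The graph is therefore acyclic, and we can order the trades so that all arrows point forward. For each asset, all purchases then precede all sales. Its holding first rises and then falls to a non-negative final value, so it is never negative. Its largest value is at most $\eta\cdot p$, because feasible trades decrease wealth. This bounds both the purchases and the sales. ■

*Proof of Theorem 5.1.* Suppose first that $n$ trades lead from $\eta$ to $\eta'$ at prices $p$, and that (6) fails with $W=\eta\cdot p$. Replace them by the trades of Lemma 5.2, again denoted by $\Delta_j$. For $I\subseteq\{1,\dots,n\}$ put $\sigma_I=\sum_{j\in I}\Delta_j$. Then $\sigma_I^ip^i\in[-W,W]$ for every $i$.

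The cube $[-W,W]^d$ can be covered by at most $(1+4dW/\kappa)^d<2^n$ cubes of side $\kappa/(2d)$. Hence there are sets $I\ne I'$ with
$$\sum_i|\sigma_I^i-\sigma_{I'}^i|\,p^i\le\kappa/2.$$
After removing their intersection we may assume that they are disjoint. Neither is empty, since $\sigma_I\cdot p\le-K$ for every non-empty $I$.

Delete the trades in $I$ and double those in $I'$. To one of the doubled trades add
$$\gamma=(\sigma_I-\sigma_{I'})^++\frac\kappa{2p^1}\,\mathbf e_1.$$
Since $\gamma\cdot p\le\kappa$, all the new trades are feasible by Lemma 2.3 a). Their sum exceeds the old sum by at least $\kappa\mathbf e_1/(2p^1)$. A second application of Lemma 5.2 gives fewer than $n$ trades which lead from $\eta$ to a portfolio dominating $\eta'+\kappa\mathbf e_1/(2p^1)$.

For each length, the lists with this property are described by closed conditions, and they form a compact set for given $(\eta,\eta',p)$. A Borel set with compact sections admits a Borel selection. So the list can be chosen as a Borel function of $(\eta,\eta',p)$.

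Now fix $k$ and $n$. Let $A$ be the event that $\tau_{k+1}=\dots=\tau_{k+n}<\infty$ and (6) fails. It belongs to $\mathcal F_{\tau_{k+1}}$, and $N_{k+n}1_A$ is $\mathcal F_{\tau_{k+1}}$-measurable. On $A$ use the new list, and afterwards repeat the trades of $\Pi$, as TR permits. By (3) the reward increases by at least $\frac K{2\Gamma}\mathbb E\,e^{-\alpha\tau_{k+1}}1_A$. Optimality forces $\mathbb P(A)=0$. ■

## 6. Examples

In all examples the filtration is trivial, $\alpha=2$, $K=1$ and $X(t)=x+t$. We start from $x=0$ and $s=(1,\dots,1)$. Prices are constant except in 6b. Each market is a Feller market of the form considered in [8, Section 6b], with zero volatility, and satisfies MK and REL with $b=1$ and $\theta=2$.

Costs and rewards are written in terms of the values $z^i=\eta^is^i$. Trades are also measured in value, and $|\cdot|$ denotes the $\ell^1$ norm. The rewards in the propositions below are homogeneous and satisfy RW.

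Optimal strategies exist in every example. Indeed, prices and the reward do not vary after time $1$. Later transactions can therefore be replaced by moving at time $1$ to the best portfolio that they visit. The number of transactions in $[0,1]$ is bounded by (2), so we maximize a continuous function over a finite union of compact sets.

By a **liquidation problem** we mean one with constant prices and $F=z^1$. The **loss** of a list of transactions is the initial wealth minus the final value of $z^1$. In such a problem an optimal strategy holds the largest attainable amount of asset 1 at almost every time. Its transactions at time $0$ thus form a list of minimal loss.

In 6a and 6b, $\psi$ is positive and non-decreasing with $\int_1^\infty\psi(w)w^{-2}dw<\infty$. Adding $\sqrt w$, we may assume that $\psi$ is unbounded. Put $w_j=\inf\{w\ge1:\psi(w)>2^j\}$. Then

$$\sum_{j\ge0}\frac{2^j}{w_j}=\int_1^\infty\sum_{j\ge0}2^j1_{w>w_j}\frac{dw}{w^2}\le2\int_1^\infty\frac{\psi(w)}{w^2}\,dw<\infty. \tag{7}$$

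For large $w$ define $j=j(w)$ by $2^j<\psi(w)\le2^{j+1}$. Then $w\ge w_j$, and $j(w)\to\infty$ as $w\to\infty$.

### 6a. Costs depending on the holdings

**PROPOSITION 6.1.** There is a liquidation problem with $d=2$, satisfying MON and PR, in which for all large $w$ every optimal strategy starting from $(0,w)$ makes more than $\psi(w)$ transactions at time $0$.

*Proof.* Put $a_l=32\cdot2^l/w_l$ and $\delta_l=2^{-l-2}$. By (7) there is $l_0$ with $\sum_{l\ge l_0}a_l\le1/8$. For a transaction with total sales $q$, made at wealth $W$, let
$$\tilde c=\frac q8+\sum_{l\ge l_0}a_l\,(q-\delta_lW)^+.$$
This function is continuous, homogeneous, non-decreasing in $q$ and non-increasing in $W$. It satisfies i)–iii), MON and PR, and $\tilde c\le q/4$.

Let $j=j(w)\ge l_0$, and consider a list of at most $2^{j+1}$ transactions with total sales $\bar q$. Wealth never exceeds $w$, so the loss is at least
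$$(w-\bar q)^++\frac{\bar q}8+\sum_{l\ge l_0}a_l\big(\bar q-2^{j+1}\delta_lw\big)^+.$$
This expression is smallest at $\bar q=w$, where it equals

$$\frac w8+w\sum_{l\ge l_0}a_l\big(1-2^{j+1}\delta_l\big)^+. \tag{8}$$

Now sell asset 2 in $M=2^{j+3}$ equal parts and put the proceeds into asset 1. We have $M\le a_jw/4\le w/32$. Each sale therefore costs less than half of its value, and wealth stays above $w/2$. The loss is at most
$$M+\frac w8+w\sum_{l\ge l_0}a_l\big(1-2^{j+2}\delta_l\big)^+.$$
No term of this sum exceeds the corresponding term in (8), and the contribution of $l=j$ is smaller by $a_jw/2>M$. So a list of minimal loss has more than $2^{j+1}\ge\psi(w)$ members. ■

### 6b. A purely fixed fee

**PROPOSITION 6.2.** Let $d=2$, $\tilde c=0$ and $F=z^1+z^2$. There is a market with drifts bounded by $1$ in which for all large $w$ every optimal strategy starting from $(w,0)$ makes more than $\psi(w)$ transactions in $[0,1]$.

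Here TR and MON hold, and only PR fails.

*Proof.* For each $l\ge l_0$ choose $2^{l+2}$ open intervals of length $2000/w_l$. By (7), for large $l_0$ all these intervals can be placed disjointly in $(0,1/2)$. On each of them let $f$ be the distance to the nearer endpoint, and put $f=0$ elsewhere. Let $S^1$ be constant and $S^2(t)=s^2e^{f(x+t)-f(x)}$.

An optimal strategy does not consume, since any slack could be deposited in asset 1. Suppose that it makes at most $2^{j+1}$ transactions in $[0,1]$, where $j=j(w)$. By (7), $2^{j+1}=o(w)$. For large $w$ its wealth on $[0,1]$ is therefore at least
$$w/e-2^{j+1}\ge w/4+1.$$
Some interval $(t_0,t_0+2\ell)$ of the family, with $\ell=1000/w_j$, contains no transaction. Let $\eta$ be the portfolio held there and $W$ its value at $t_0$.

Insert three transactions. At $t_0$ move everything into asset 2. At $t_0+\ell$ move everything into asset 1. At $t_0+2\ell$ return to $\eta$, with the additional deposit
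$$(W-1)(e^\ell-1)-3\ge w\ell/4-3\ge247$$
in asset 1. Then repeat the original trades.

On the interval, wealth is lowered by at most $e^\ell+1\le3$. Afterwards it is raised by at least $247$. The reward thus increases by at least $(247e^{-2}-3)/2>0$, which contradicts optimality. ■

### 6c. Costs which are not monotone

**PROPOSITION 6.3.** There is a liquidation problem with $d=4$, satisfying TR and PR, in which for every $n\ge1$ each optimal strategy starting from $(0,3n,1,0)$ makes $n$ transactions at time $0$.

*Proof.* Put $u_\pm=(1,-3,\pm1,\mp1)$ and
$$\varphi(\Delta)=\min\big\{\rho+3|\Delta-\rho u_\sigma|:\ \rho\ge1,\ \sigma\in\{+,-\}\big\}.$$
This function is $3$-Lipschitz and satisfies i)–iii). It satisfies PR with $\lambda=1/4$, since $|\Delta^-|\le4\rho+|\Delta-\rho u_\sigma|$. The trades $u_\pm$ are feasible, because $\varphi(u_\pm)=1$.

Let $\Delta=\rho u_\sigma+\gamma$ be feasible, with $(\rho,\sigma)$ attaining the minimum. Then
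$$-2\rho-|\gamma|+1+\rho+3|\gamma|\le0,$$
so $|\gamma|\le(\rho-1)/2$. Hence $\Delta$ sells at least $(\rho+1)/2$ of asset 3 or of asset 4. If both these holdings are at most $1$, this forces $\rho=1$ and $\gamma=0$.

Starting from $(0,3n,1,0)$ one can therefore only alternate $u_-$ and $u_+$. Each step gains one unit of asset 1, and exactly $n$ steps are possible. ■

**REMARK 6.4.** From $(0,3,t,0)$ with $t<1$ no transaction is possible. For the bounded reward $F=z^1\wedge1$ the value is therefore $0$ for $t<1$ and $1/2$ for $t=1$. This model satisfies all hypotheses of [8, Theorem 4.2], so the continuity asserted there fails for general costs. Under our standing assumptions, TR and MON restore continuity in the holdings by Lemma 4.2.

### 6d. Fixed plus proportional costs

The next example reproduces the trade-off of [2] and [11] within the present model. It shows that the exponent in Theorem 4.1 is optimal.

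Let $d=2$ and $\varphi(\Delta)=\lambda|\Delta^-|$ with $\lambda\in(0,1)$. Put
$$Y=z^1+(1-\lambda)z^2,\qquad g(x)=x^+\wedge1,\qquad F=Y-\tfrac12\big|z^1-g(x)Y\big|.$$
The investor is thus asked to move steadily into asset 1. Assumption RW holds with $a=1/2$ and $B=3/2$.

**PROPOSITION 6.5.** Let $Y_0=(1-\lambda)w\ge4$. Every optimal strategy starting from $(0,w)$ makes at least $\sqrt{Y_0}/(20e^2)-1$ transactions in $[0,1]$.

*Proof.* By (1), each transaction lowers $Y$ by at least $1$. In particular $Y\le Y_0$, and so

$$\tfrac12|z^1-gY_0|\le Y_0-F\le\tfrac32(Y_0-Y)+\tfrac12|z^1-gY_0|. \tag{9}$$

If there are $n$ transactions in $[0,1]$, then $z^1$ is constant on each of $n+1$ intervals whose lengths $\ell_i$ sum to $1$. Therefore
$$\frac{Y_0}2-J(\Pi)\ge\frac{e^{-2}}2\sum_i\frac{Y_0\ell_i^2}4\ge\frac{Y_0}{8e^2(n+1)}.$$

For comparison, sell asset 2 in $M=\lceil\sqrt{Y_0}\rceil\le Y_0$ equal parts at the times $k/M$, putting the proceeds into asset 1. Then $Y_0-Y\le M$ and $|z^1-gY_0|\le Y_0/M+M\le2M$ at all times. By (9) this strategy has
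$$\frac{Y_0}2-J\le\frac{5M}4\le\frac52\sqrt{Y_0}.$$
The two estimates give the assertion. ■

### 6e. Basket tariffs

We finally show that, for $d\ge3$ and large wealth, the bound (6) is optimal up to an absolute factor.

**PROPOSITION 6.6.** Let $d\ge3$ and $r=\lfloor(d-1)/2\rfloor$. There are a liquidation problem satisfying TR, MON and PR and portfolios $z_n$ with $|z_n|\to\infty$ such that every optimal strategy starting from $z_n$ makes at least
$$\big(r/6-o(1)\big)\log_2|z_n|$$
transactions at time $0$.

*Proof.* For $l\ge1$ and $i=1,\dots,r$ define baskets and their fees by
$$t_l=2^{-l},\qquad b_{i,l}=64^l(\mathbf e_{2i}+t_l\mathbf e_{2i+1}),\qquad\pi_l=\tfrac14\,64^l(1+t_l+t_l^2).$$
Let
$$\varphi(\Delta)=\min\Big\{\rho\pi_l+\tfrac12\big|(\Delta^--\rho b_{i,l})^+\big|:\ i\le r,\ l\ge1,\ \rho\ge1\Big\}.$$
The minimum is attained because $\pi_l\to\infty$. The function $\varphi$ is Lipschitz and non-decreasing in $\Delta^-$, and it satisfies i)–iii) and MON. Since $\pi_l\ge|b_{i,l}|/4$, it satisfies PR with $\lambda=1/4$.

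Put $z_n=\sum_{i\le r}\sum_{l\le n}b_{i,l}$, so that $|z_n|\le2r\,64^n$. We have $1+\pi_l\le64^l$, so each basket can be sold for asset 1 in a separate transaction. The minimal loss is therefore at most

$$rn+r\sum_{l\le n}\pi_l. \tag{10}$$

Consider a list $(\Delta_k)$ of minimal loss, and assign to each trade a triple $(i,l,\rho)$ attaining $\varphi(\Delta_k)$. Let $\rho_{i,l}\in\{0\}\cup[1,\infty)$ be the sum of the multipliers assigned to $b_{i,l}$. The loss is at least $\sum_k\varphi(\Delta_k)+|(z_n-\sum_k\Delta_k^-)^+|$. By subadditivity of the positive part it is at least $\sum_iE_i$, where
$$E_i=\sum_l\rho_{i,l}\pi_l+\tfrac12|u_i|,\qquad u_i=\Big(\sum_{l\le n}b_{i,l}-\sum_l\rho_{i,l}b_{i,l}\Big)^+.$$

Let $m_i$ be the largest $l\le n$ with $\rho_{i,l}=0$, and put $m_i=0$ if there is none. If $m_i=0$, then clearly $E_i\ge\sum_{l\le n}\pi_l$. We claim that if $m_i\ge1$, then

$$E_i\ge\sum_{l\le n}\pi_l+\frac{16^{m_i}}{24}. \tag{11}$$

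Fix such an $i$, drop it from the notation and regard the baskets as vectors in $\mathbb R^2$. Put $\mu_l=\rho_l-1_{m<l\le n}$. Then $\mu_l\ge0$, $\mu_m=0$ and
$$u+\sum_l\mu_lb_l\ge\sum_{l\le m}b_l.$$
Let $\Lambda$ be the linear functional on $\mathbb R^2$ determined by
$$4\Lambda(1,t)=1+t+t^2-(t-t_m)^2+t_m^2/4.$$
Both its coefficients lie in $(0,1/2]$, so $\Lambda$ is monotone and $\Lambda(u)\le|u|/2$. For $l\ne m$ we have $|t_l-t_m|\ge t_m/2$, and hence $\Lambda(b_l)\le\pi_l$. Consequently
$$
\begin{aligned}
E-\sum_{m<l\le n}\pi_l&\ge\Lambda\Big(u+\sum_l\mu_lb_l\Big)\ge\sum_{l\le m}\Lambda(b_l)\\
&\ge\sum_{l\le m}\pi_l+\frac14\Big(\frac{16^m}4-\sum_{l<m}16^l\Big).
\end{aligned}
$$
Since $\sum_{l<m}16^l\le16^m/15$, this proves (11).

Comparing (10) with (11), we get $16^{m_i}\le24rn$ for every $i$. Each basket $b_{i,l}$ with $m_i<l\le n$ is assigned to some trade, and different baskets are assigned to different trades. The list thus has at least
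$$r\big(n-\log_{16}(24rn)\big)$$
members. The assertion follows from $n\ge\frac16\log_2\big(|z_n|/(2r)\big)$. ■
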